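# How Many Proposals Does the Slingshot Need? A Sharp Exponent in the Joint High-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The slingshot is a multiproposal MCMC method whose kernel converges to the target as the number $p$ of proposals grows. We study it when $p$ and the dimension $d$ grow together. Proposals are spherical Gaussians, targets are strongly log-concave with bounded condition number, and a sample is called accurate if it can be coupled to an exact one with error $o(\sqrt d)$.

With any state-independent proposal scale, an accurate invariant law with non-vanishing acceptance rate requires $p\ge(e/2)^{d/2-o(d)}$. This exponent is attained for every target in the class, and it is less than half of the exponent needed for importance sampling from the same cloud. We also determine all limiting scales and finite exponents at which the chain preserves the target while continuing to move. Unless the target is asymptotically a spherical Gaussian, the optimal exponent is isolated: slightly larger exponents fail at every constant scale. A pathwise version of the lower bound holds under arbitrary adaptive tuning, with no assumption on acceptance rates.

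**Contents.** 1. Introduction. 2. Preliminaries. 3. The joint limit in dimension and number of proposals. 4. A lower bound under adaptive tuning. 5. Summary and Outlook. References. A. Rigorous Proofs.

## 1 Introduction

Multiproposal Markov chain Monte Carlo methods draw many candidates at each step and select one of them. Because the candidates can be evaluated in parallel, it is natural to design such methods around their behavior as the number of candidates tends to infinity.

Glatt-Holtz, Holbrook, Krometis and Mondaini [GHKM26] develop this approach and use it to introduce the *slingshot*. Let $\mu(dx)=e^{-\Phi(x)}dx$ be a probability measure on $\mathbb R^d$, and let $f(x,\cdot)$ be the density of $Q(x,\cdot)=N(x,\sigma^2I)$. The scale $\sigma$ may depend on $x$.

**Algorithm 1.1 (one slingshot step from $x$).**

1. Set $Y_0=x$ and draw $Y_1,\dots,Y_p$ independently from $Q(x,\cdot)$.
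2. Draw $J\in\{0,\dots,p\}$ with probabilities $\alpha_j\propto e^{-\Phi(Y_j)}/f(x,Y_j)$.
3. Move to $Y=Y_J$.

The resulting kernel $P$ is biased at finite $p$, but $P(x,\cdot)\to\mu$ as $p\to\infty$. A total variation bound is given in [GHKM26, Section 4.4], and the experiments there show accuracy deteriorating as $d$ increases. The joint limit $d,p\to\infty$ and the analysis of bias are left open in [GHKM26, Section 7]. This paper finds the limit to which the dependence on dimension can be improved.

### Overview of Main Results

Assume that $I\preceq\nabla^2\Phi\preceq\kappa I$ with $\kappa$ independent of $d$, and write $p=e^{cd+o(d)}$. We measure errors on the scale $\sqrt d$ of the target. The critical exponent is

$$c_*=\tfrac12(1-\log2)=0.1534\ldots,\qquad e^{c_*}=\sqrt{e/2}=1.1658\ldots$$

**Small scales.** For a constant scale $\sigma\to0$ and $c>0$, the invariant law approximates the tempered target proportional to $e^{-\Phi/T}$, where

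$$T=\frac{s}{2(s-1)},\qquad s-1-\log s=2c,\quad s\ge1. \tag{1.1}$$

This is Theorem 3.1. The temperature does not depend on the target, and it equals one exactly when $c=c_*$.

**All scales.** Theorem 3.4 treats constant scales, and also state-dependent scales that concentrate at a positive or infinite value. If the acceptance rate does not vanish, there are exactly three ways to preserve the target:

- the Langevin regime $\sigma\to0$, $c=c_*$;
- the importance sampling regime, which requires $c\ge\frac12\log2=0.3465\ldots$;
- one curve in the $(\sigma,c)$ plane, available only for asymptotically spherical Gaussian targets.

Hence $c_*$ is the least exponent giving an accurate invariant law with a constant scale and a non-vanishing acceptance rate (Corollary 3.5).

**Adaptive tuning.** Theorem 4.1 allows the scale and the number of proposals to depend on the entire past. With a total budget of $e^{cd}$ proposals, $c<c_*$, a chain started in a typical set of the target travels only $o(\sqrt d)$ before leaving that set.

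The closest earlier result is that of Chatterjee and Diaconis [CD18]. They show that importance sampling needs about $e^{\mathrm{KL}(\mu\|Q)}$ samples when the log-weights concentrate; see also [BBL08] on weight collapse. This explains our second regime. It gives no lower bound for the chain, since a Markov step can preserve $\mu$ without producing an independent sample from it. In the other two regimes the chain does exactly that.

Below the importance sampling threshold, selection effectively raises the weights to a power $\theta<1$. This is the freezing mechanism of Derrida's random energy model [Der81]. At $c_*$ the power is $1/2$, so the slingshot reproduces the square-root local balancing of Zanella [Zan20] and of Gagnon, Maire and Zanella [GMZ23]. Pozza and Zanella [PZ24] bound the speed of exactly reversible multiproposal chains, and Carigi, Glatt-Holtz, Mondaini and Senn [CGMS26] prove dimension-free mixing for exact preconditioned ones. Neither result covers the biased kernel studied here.

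Section 2 fixes the setting. Sections 3 and 4 state the results and describe the arguments, and Section 5 lists what remains open. Complete proofs are in Appendix A.

## 2 Preliminaries: targets, accuracy and tempered kernels

All objects depend on $d$, and limits are taken as $d\to\infty$. Constants $C$ do not depend on $d$. An estimate proved for every admissible sequence of parameters is used uniformly over those parameters.

We translate the target to have mean zero and assume throughout that

$$\Phi\in C^2(\mathbb R^d),\qquad I\preceq\nabla^2\Phi\preceq\kappa I,\qquad \int x\,d\mu=0. \tag{2.1}$$

Since $\int\nabla\Phi\,d\mu=0$, we have $|\nabla\Phi(0)|\le\kappa\sqrt d$. Put

$$v_d=\frac1d\int|x|^2d\mu,\qquad h_d=\frac1d\,\mathrm{KL}\big(\mu\,\|\,N(0,v_dI)\big).$$

The inequalities recalled below show that $v_d\in[1/\kappa,1]$ and that $h_d$ is bounded. Whenever $v$ and $h$ appear, we assume $v_d\to v$ and $h_d\to h$. This always holds along a subsequence.

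For sequences of laws, write $\nu\approx\nu'$ if

$$\inf\ \mathbb E\big[1\wedge |X-X'|/\sqrt d\,\big]\to0,$$

where the infimum is over couplings of $\nu$ and $\nu'$. This is an equivalence relation. It is implied by vanishing total variation distance, and by $W_1(\nu,\nu')=o(\sqrt d)$. Our necessary conditions therefore apply to those notions of accuracy too.

We use the following standard facts [BGL14, OV00, BL76]. If $\eta\propto e^{-U}$ and $\nabla^2U\succeq\lambda I$ with $\lambda>0$, then

$$\operatorname{Var}_\eta F\le\frac1\lambda\int|\nabla F|^2d\eta,\qquad \frac\lambda2W_2^2(\nu,\eta)\le\mathrm{KL}(\nu\|\eta)\le\frac1{2\lambda}\int\Big|\nabla\log\frac{d\nu}{d\eta}\Big|^2d\nu. \tag{2.2}$$

If also $\nabla^2U\preceq\lambda'I$, the Cramér–Rao and Brascamp–Lieb inequalities give

$$I/\lambda'\preceq\operatorname{Cov}\eta\preceq I/\lambda. \tag{2.3}$$

Call a sequence $\eta\propto e^{-U}$ *regular* if these Hessian bounds hold with $\lambda,\lambda'$ independent of $d$, and $|\nabla U(0)|=O(\sqrt d)$. Every moment of $|X|/\sqrt d$ is then bounded under $\eta$. For sequences with bounded fourth moments on this scale, $\approx$ is equivalent to $W_2=o(\sqrt d)$.

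Call $F$ a *quadratic observable* if

$$|F(x)-F(y)|\le C(\sqrt d+|x|+|y|)\,|x-y|.$$

Examples are $|x|^2$, $x\cdot\nabla\Phi(x)$, and the potential of a regular sequence. We write $\operatorname{Ent}$ for differential entropy.

**Lemma 2.1.** *Let $\eta\propto e^{-U}$ be regular, and let $F$ be a quadratic observable.*

*(i) If $\mathrm{Law}(X)\approx\eta$, then $F(X)=\int F\,d\eta+o_{\mathbb P}(d)$. Moreover $\mathrm{Law}(X\mid E)\approx\eta$ for any events $E$ with $\liminf\mathbb P(E)>0$.*

*(ii) If $\eta'\propto e^{-U'}$ is regular and $\eta'\approx\eta$, then*

$$\int F\,d\eta-\int F\,d\eta'=o(d),\quad \operatorname{Ent}\eta-\operatorname{Ent}\eta'=o(d),\quad \|\nabla U-\nabla U'\|_{L^2(\eta)}=o(\sqrt d).$$

The entropy statement is a case of the Wasserstein continuity of entropy [PW16]. Together with (2.2), it shows that $h=0$ if and only if $\mu\approx N(0,vI)$.

For $\theta\in[0,1]$, define the tempered kernel and its cost by

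$$K_\theta(x,dy)\propto\exp\Big(-\theta\Phi(y)-\frac{1-\theta}{2\sigma^2}|y-x|^2\Big)dy,$$

$$\mathcal I(\theta;x)=\mathrm{KL}\big(K_\theta(x)\|Q(x)\big)=\frac d2\log(2\pi\sigma^2)+\int\frac{|y-x|^2}{2\sigma^2}K_\theta(x,dy)-\operatorname{Ent}K_\theta(x). \tag{2.4}$$

Thus $K_0=Q$ and $K_1=\mu$. By (2.2),

$$W_2\big(K_\theta(x),K_\theta(x')\big)\le\frac{1-\theta}{1-\theta+\theta\sigma^2}\,|x-x'|. \tag{2.5}$$

Suppose that $|x|=O(\sqrt d)$ and that $\sigma$ stays in a compact subset of $(0,\infty)$. Then $K_\theta(x)$ is regular. By (2.2), changing $(\theta,\sigma)$ by $o(1)$ changes it by $o(\sqrt d)$ in $W_2$. By Lemma 2.1, $\mathcal I$ then changes by $o(d)$. We call this *continuity in the parameters*.

If also $|x|^2=vd+o(d)$ and the scale converges to $\sigma$, then (2.4) gives

$$\frac{\mathcal I(1;x)}d\to D(\sigma):=h+\frac v{\sigma^2}-\frac12+\frac12\log\frac{\sigma^2}v\ \ge\ h+\frac12\log2. \tag{2.6}$$

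Equality holds at $\sigma^2=2v$.

Finally, let $a(x)=\mathbb P(J\ne0)$ be the acceptance probability, and let $k(x,\cdot)$ be the law of $Y$ given $J\ne0$. The mean number of proposals needed to leave $x$ is $N=p/a(x)$. Since $\alpha_j\le1$,

$$k(x,\cdot)\le N\,Q(x,\cdot). \tag{2.7}$$

## 3 The joint limit in dimension and number of proposals

### 3.1 Small scales: a Langevin limit

**Theorem 3.1.** *Assume (2.1). Let $d^{-1}\log p\to c\in[0,\infty)$, let $\sigma=\sigma_d\to0$ be independent of the state, and define $s$ by (1.1).*

*(i) If $|X_0|=O_{\mathbb P}(\sqrt d)$, then $a(X_0)\to1$ in probability. The slingshot chain can be coupled to the solution of*

$$dZ_t=-(s-1)\nabla\Phi(Z_t)\,dt+\sqrt s\,dB_t,\qquad Z_0=X_0, \tag{3.1}$$

*so that $\max_{n\le t/\sigma^2}|X_n-Z_{n\sigma^2}|=o_{\mathbb P}(\sqrt d)$ for each fixed $t$.*

*(ii) If $c>0$, then for large $d$ the chain has a unique invariant law $\nu$. It satisfies $\nu\approx\mu_T$, where $\mu_T\propto e^{-\Phi/T}$ and $T=s/(2(s-1))$.*

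The scale may tend to zero arbitrarily slowly. As $c$ increases from $0$ to $\infty$, the temperature decreases from $\infty$ to $1/2$. At small scales, too many proposals therefore cause bias, just as too few do.

To see where (3.1) comes from, write the selected increment as $\sigma\zeta$. The weights favor distant proposals, so $|\zeta|^2$ is close to the largest squared length in the cloud, which is about $sd$. The drift has lower order than the noise, and this extreme-value calculation does not determine it. We obtain it from two exact integration by parts identities, (A.2), which hold for every $p$.

### 3.2 Scales of order one: freezing and rigidity

Fix $x$ and let $\ell(y)=-\Phi(y)-\log f(x,y)$ be the log-weight.

**Proposition 3.2.** *Assume (2.1), $|x|=O(\sqrt d)$ and $\log p=O(d)$. Let $\sigma$ stay in a compact subset of $(0,\infty)$. There is a measurable choice of $\theta=\theta_d(x,\sigma,p)\in[0,1]$ with the following properties.*

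*(i) $k(x,\cdot)\approx K_\theta(x,\cdot)$.*

*(ii) $\mathcal I(\theta;x)\le\log N+o(d)$. When $\theta<1$, we have $\mathcal I(\theta;x)=\log N+o(d)$.*

*(iii) Fix $\theta_*\in[\frac12,1]$ and $\varepsilon>0$. Suppose that*

$$\log p\ge\varepsilon d,\qquad \int\ell\,dK_{\theta_*}(x)-\ell(x)\ge\varepsilon d.$$

*Suppose also that either $\log p=\mathcal I(\theta_*;x)+o(d)$, or $\theta_*=1$ and $\log p\ge\mathcal I(1;x)-o(d)$. Then $a(x)\to1$ and $P(x,\cdot)\approx K_{\theta_*}(x,\cdot)$.*

An accepted move thus follows the most strongly tilted kernel whose cost the cloud can meet. We next determine when a kernel with $\theta<1$ preserves the target.

**Proposition 3.3.** *Assume (2.1), and fix $\sigma\in(0,\infty)$ and $\theta\in[0,1)$. Then $\mu K_\theta\approx\mu$ if and only if*

$$h=0,\qquad \sigma^2<v,\qquad \theta=\frac1{2-\sigma^2/v}.$$

*In that case, whenever $\mathrm{Law}(X)\approx\mu$,*

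$$d^{-1}\mathcal I(\theta;X)\to\tfrac12\big(1-\log(2-\sigma^2/v)\big)\quad\text{in probability}.$$

The proof iterates the map that sends a potential to the potential of the invariant law of $K_\theta$. The iteration drives the upper and lower Hessian bounds to a common value. The main point is that approximate invariance, although it concerns only typical states, survives each iteration. Chewi and Pooladian [CP23] combine the two inequalities in (2.3) in a similar way for entropic optimal transport.

### 3.3 Classification and the sharp exponent

**Theorem 3.4.** *Assume (2.1), $d^{-1}\log p\to c\in[0,\infty)$ and $\nu\approx\mu$. Consider either of the following choices of scale.*

- *The scale $\sigma_d$ is state-independent and tends to $\sigma=0$. Set $n_d=\lceil\sigma_d^{-2}\rceil$.*
- *For $X\sim\nu$, the scale $\sigma_d(X)$ tends in probability to a constant $\sigma\in(0,\infty]$. Set $n_d=1$.*

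*Then*

$$\liminf\int a\,d\nu>0\qquad\text{and}\qquad \nu P^{n_d}\approx\mu \tag{3.2}$$

*hold if and only if one of the following conditions holds:*

- ***(L)** $\sigma=0$ and $c=c_*$;*
- ***(I)** $0<\sigma<\infty$ and $c\ge D(\sigma)$;*
- ***(G)** $h=0$, $\ 0<\sigma^2<v$, and $c=\frac12\big(1-\log(2-\sigma^2/v)\big)$.*

*In all three cases, $\int a\,d\nu\to1$.*

The acceptance condition and the choice of $n_d$ exclude chains that preserve the target simply by not moving. In case (G), the limiting step is the pCN autoregression $N(\rho x,v(1-\rho^2)I)$ of [CRSW13], with $\rho=1-\sigma^2/v$.

**Corollary 3.5.** *Assume (2.1) and use state-independent scales.*

*(i) Suppose the slingshot has invariant laws $\nu\approx\mu$ whose stationary acceptance rates are bounded away from zero. Then $p\ge(e/2)^{d/2-o(d)}$.*

*(ii) For every sequence of targets, $p=\lceil(e/2)^{d/2}\rceil$ and any $\sigma_d\to0$ give invariant laws $\nu\approx\mu$ with acceptance rates tending to one.*

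*(iii) The set of finite exponents $c$ for which some scale satisfies (3.2) is*

$$\{c_*\}\cup\big[h+\tfrac12\log2,\ \infty\big)\quad\text{if }h>0,\qquad\qquad [c_*,\infty)\quad\text{if }h=0.$$

**Remark 3.6.** The isolated exponent already occurs for Gaussian targets. If half of the variances equal $1$ and half equal $1/\kappa<1$, then $h=\frac12\log\frac{1+\kappa}{2\sqrt\kappa}>0$.

**Remark 3.7.** For $\mu=N(0,I)$, the state-dependent variance derived in [GHKM26, Section 6.1.1] tends to $(5+\sqrt{17})/4$ when $|x|^2/d\to1$. For this tuning, (3.2) holds exactly when $c\ge D(\sigma)=0.3507\ldots$, that is, from about $1.42^d$ proposals onward. At $|x|^2=d$, the total variation bound of that paper becomes small at about $1.60^d$ proposals. The optimal constant-scale tuning needs about $1.166^d$.

Some experiments in that paper instead tune the scale to a 50% acceptance rate. By the last assertion of Theorem 3.4, a constant scale with this stationary acceptance rate cannot give $\nu\approx\mu$ when $\log p=O(d)$.

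## 4 A lower bound under adaptive tuning

Given $\delta_d\to0$, define

$$A=\big\{x:\ \big||x|^2-v_dd\big|\le\delta_dd,\quad |x\cdot\nabla\Phi(x)-d|\le\delta_dd\big\}.$$

By (2.2), $\mu(A^c)\le C/(\delta_d^2d)$. So $A$ is a typical set whenever $\delta_d\sqrt d\to\infty$.

**Theorem 4.1.** *Assume (2.1), fix $c<c_*$, and let $X_0\in A$. At step $n$, let the slingshot use any $p_n\ge1$ and $\sigma_n>0$ determined by the past. Run it until a stopping time $n_*$ with $\sum_{n<n_*}p_n\le e^{cd}$. Let $\tau$ be the first $n\le n_*$ with $X_n\notin A$, or $n_*+1$ if there is none. Then*

$$\max_{n<\tau}|X_n-X_0|=o_{\mathbb P}(\sqrt d).$$

The proof also explains why $c_*$ does not depend on the target. Integration by parts under $K_\theta(x)$ gives

$$\theta\,\mathbb E[Y\cdot\nabla\Phi(Y)]+\frac{1-\theta}{2\sigma^2}\,\mathbb E\big[|Y|^2-|x|^2+|Y-x|^2\big]=d. \tag{4.1}$$

Suppose that $x$ and $Y$ are typical, $\sigma$ has order one, and $\theta$ stays below one. Then (4.1) forces $\mathbb E|Y-x|^2\sim2\sigma^2d$. Doubling the mean squared length of a Gaussian increment costs relative entropy at least $\frac d2(2-1-\log2)=c_*d$.

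**Remark 4.2.** The exponent in Theorem 4.1 cannot be increased. Take $p=\lceil e^{c_*d}\rceil$, $\sigma=1/\log d$ and $X_0\sim\mu$. By Theorem 3.1, the chain follows a stationary Langevin path over a distance of order $\sqrt d$ in $O(\log^2d)$ steps. A union bound over these steps shows that, for some $\delta_d\to0$, it stays in $A$ with probability tending to one.

## 5 Summary and Outlook

For well-conditioned strongly log-concave targets, the slingshot's large proposal guarantee can be improved to $(e/2)^{d/2}$ proposals at accuracy $o(\sqrt d)$. In the senses of Corollary 3.5 and Theorem 4.1, the exponent can be improved no further. Three questions remain.

1. *Invariant laws in regimes (I) and (G).* We prove that these regimes preserve the target. We prove accuracy of the invariant law only in regime (L).
2. *Nearly frozen chains.* Theorem 4.1 covers vanishing acceptance rates and irregular state-dependent scales. It does not describe their invariant laws, which depend on holding times.
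3. *Finer accuracy.* Our positive results are on the scale $\sqrt d$. Accuracy in total variation near $c_*$ would require locating the critical $p$ more precisely.

## A Rigorous Proofs

Throughout, $\gamma=N(0,I)$ and $Y_j=x+\sigma\xi_j$, with $\xi_0=0$ and $\zeta=\xi_J$. When $\log p=O(d)$, Gaussian tails and a union bound give

$$\mathbb E\max_j|\xi_j|^q\le C_qd^{q/2}\qquad(q\ge1). \tag{A.1}$$

### A.1 Proof of Lemma 2.1

(i) Enlarge the probability space to carry $X'\sim\eta$ with $|X-X'|=o_{\mathbb P}(\sqrt d)$. Then $F(X)-F(X')=o_{\mathbb P}(d)$, and $\operatorname{Var}F(X')=O(d)$ by (2.2). This proves the first claim.

The law of $X'$ given $E$ has relative entropy at most $-\log\mathbb P(E)=O(1)$ with respect to $\eta$. The second claim follows from (2.2).

(ii) The first estimate follows from Cauchy–Schwarz and $W_2(\eta,\eta')=o(\sqrt d)$. Normalize $\int e^{-U'}=1$. Then

$$\operatorname{Ent}\eta\le\int U'd\eta=\int U'd\eta'+o(d)=\operatorname{Ent}\eta'+o(d),$$

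and the reverse inequality is symmetric.

For the last estimate, put $w=\nabla U-\nabla U'$. Fix $\varepsilon\in(0,1)$ and let $u(x)=\mathbb E\,w(x+\varepsilon\xi)$, with $\xi\sim\gamma$. Both $w$ and $u$ are $C$-Lipschitz, and $|u-w|\le C\varepsilon\sqrt d$. The function

$$\operatorname{div}u(x)=\varepsilon^{-1}\mathbb E[\xi\cdot w(x+\varepsilon\xi)]$$

is $C\sqrt d/\varepsilon$-Lipschitz. Hence $F=\operatorname{div}u-\nabla U'\cdot u$ is a quadratic observable.

Integration by parts gives $\int F\,d\eta'=0$ and $\int F\,d\eta=\int w\cdot u\,d\eta$. Thus $\int w\cdot u\,d\eta=o(d)$, and so $\int|w|^2d\eta\le o(d)+C\varepsilon d$. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: two exact identities.** Let

$$L(\xi)=\tfrac12|\xi|^2-\Phi(x+\sigma\xi)+\Phi(x),$$

so that $\alpha_j\propto e^{L(\xi_j)}$ and $L(0)=0$. With $W'=1+\sum_{j\ge2}e^{L(\xi_j)}$, define

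$$G(t)=p\,\mathbb E\frac{e^t}{e^t+W'},\qquad H(t)=\int_0^\infty e^{-r}G(t+r)\,dr.$$

By exchangeability, $\mathbb P(\zeta\in d\xi,\ J\ne0)=G(L(\xi))\gamma(d\xi)$. Since $G$ is increasing and bounded by $p$, we have $H'=H-G\in[0,p]$.

Let $\psi(d\xi)=H'(L(\xi))\gamma(d\xi)$, and let $M$ be its total mass. For an affine vector field $u$, Gaussian integration by parts gives

$$\int H(L)(\xi\cdot u-\operatorname{div}u)\,d\gamma=\int\big(\xi-\sigma\nabla\Phi(x+\sigma\xi)\big)\cdot u\,d\psi.$$

Substituting $H=G+H'$ yields

$$\int G(L)(\xi\cdot u-\operatorname{div}u)\,d\gamma=\int\big(\operatorname{div}u-\sigma\nabla\Phi(x+\sigma\xi)\cdot u\big)\,d\psi.$$

Taking $u$ constant, and then $u=\xi$, we obtain

$$\mathbb E\zeta=-\sigma\int\nabla\Phi(x+\sigma\xi)\,d\psi,\qquad \mathbb E|\zeta|^2=(a+M)d-\sigma\int\xi\cdot\nabla\Phi(x+\sigma\xi)\,d\psi. \tag{A.2}$$

Put $g=\nabla\Phi(x)$, $b=\sigma|g|/\sqrt d$ and $M'=M+e^{-d}$. Split the integral at $|\xi|=C\sqrt d$ and use $\psi\le p\gamma$ on the outer part. This gives $\int|\xi|^qd\psi\le Cd^{q/2}M'$ for $q=1,2$. Hence, for every $x\in\mathbb R^d$,

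$$|\mathbb E\zeta+\sigma Mg|\le C\sigma^2\sqrt d\,M',\qquad \big|\mathbb E|\zeta|^2-(a+M)d\big|\le C(b+\sigma^2)\,d\,M'. \tag{A.3}$$

**Step 2: one step from $|x|=O(\sqrt d)$.** We claim that

$$\begin{gathered}a\to1,\qquad \mathbb E|\zeta|^2=sd+o(d),\qquad W_2\big(\mathrm{Law}(\zeta),N(0,sI)\big)=o(\sqrt d),\\ \mathbb E\zeta=-\sigma(s-1)\nabla\Phi(x)+o(\sigma\sqrt d).\end{gathered} \tag{A.4}$$

By Cramér's theorem, $|\xi_1|^2/d$ has rate function $\frac12(t-1-\log t)$. Independence therefore gives $\max_j|\xi_j|^2/d\to s$ in probability, and in $L^1$ by (A.1).

On any ball of radius $O(\sqrt d)$, we have $L(\xi)=|\xi|^2/2+o(d)$ uniformly. The total weight is thus at least $e^{sd/2-o_{\mathbb P}(d)}$. The current state has weight one, so $a\to1$.

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. For $0<s'<s$, it follows that

$$\mathbb E\sum_{j\ge1}e^{L(\xi_j)}\mathbf 1_{\{|\xi_j|^2\le s'd\}}\le e^{o(d)}p\,(es')^{d/2}=e^{sd/2+o(d)}(s'/s)^{d/2}.$$

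By Markov's inequality, these proposals carry a vanishing fraction of the weight. Hence $|\zeta|^2/d\to s$ in probability and in $L^1$.

By (2.7), the law of $\zeta$ given $J\ne0$ has density at most $p/a$ with respect to $\gamma$. Its relative entropy with respect to $N(0,sI)$ is therefore at most

$$\log\frac pa+\frac d2\log s-\Big(1-\frac1s\Big)\frac{\mathbb E|\zeta|^2}{2a}=o(d).$$

Together with (2.2) and $a\to1$, this proves the $W_2$ estimate.

Finally, $b=O(\sigma)$. The second bound in (A.3) gives $M\to s-1$, and the first then gives the drift in (A.4).

**Step 3: proof of (i).** Given the past, couple each $\zeta$ optimally with $\sqrt s\,\Delta B/\sigma$, where $\Delta B$ is the Brownian increment over the next time interval of length $\sigma^2$. Fill in $B$ with independent Brownian bridges.

Fix $R$, and stop at the first $n$ with $|X_n|>R\sqrt d$. Before that time, the variables

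$$\sigma(\zeta-\mathbb E[\zeta\mid X_n])-\sqrt s\,\Delta B$$

are martingale differences. By (A.4), their conditional second moments are $o(\sigma^2d)$. By Doob's inequality, their partial sums over $t/\sigma^2$ steps are uniformly $o_{\mathbb P}(\sqrt d)$.

Since $\nabla\Phi$ is Lipschitz, $\sup_{u\le t}|Z_u|=O_{\mathbb P}(\sqrt d)$ and

$$\int_0^t|Z_u-Z_{\sigma^2\lfloor u/\sigma^2\rfloor}|\,du=O_{\mathbb P}(\sigma\sqrt d).$$

Put $e_n=X_n-Z_{n\sigma^2}$. The drift estimate in (A.4) now gives

$$|e_n|\le(s-1)\kappa\sigma^2\sum_{j<n}|e_j|+o_{\mathbb P}(\sqrt d),$$

uniformly for $n\le t/\sigma^2$ up to and including the stopping time. Gronwall's inequality yields $\max|e_n|=o_{\mathbb P}(\sqrt d)$ on this range.

The probability of stopping by time $t/\sigma^2$ is then at most $\mathbb P(\sup_{u\le t}|Z_u|>(R-1)\sqrt d)+o(1)$. Letting $R\to\infty$ proves (i).

**Step 4: a global drift bound.** Suppose $c>0$. We show that, for large $d$ and all $x$,

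$$P\Phi(x)-\Phi(x)\le\sigma^2d\Big(C-\frac{|g|}{C\sqrt d}\Big). \tag{A.5}$$

By Taylor's theorem and (A.1), the left side is at most $\sigma g\cdot\mathbb E\zeta+C\sigma^2d$. Also

$$\tfrac12(1-\kappa\sigma^2)|\xi|^2-\sigma g\cdot\xi\le L(\xi)\le\tfrac12|\xi|^2-\sigma g\cdot\xi.$$

The entropy of $(\alpha_j)$ is at most $\log(p+1)$, so $\sum_j\alpha_jL(\xi_j)\ge\max_jL(\xi_j)-\log(p+1)$. Therefore

$$\tfrac12\mathbb E|\zeta|^2-\sigma g\cdot\mathbb E\zeta\ge\mathbb E\max_jL(\xi_j)-\log(p+1). \tag{A.6}$$

First evaluate $L$ at the proposal maximizing $-g\cdot\xi_j$. For large $d$, the expected maximum of $p$ standard normals is at least $\sqrt{cd}$. So (A.6) gives

$$-\sigma g\cdot\mathbb E\zeta\ge(\sqrt c\,b-C)d.$$

Since $bd\ge\sigma^2|g|\sqrt d$, this proves (A.5) when $b\ge b_0$, for a large constant $b_0$.

When $b\le b_0$, evaluate $L$ instead at the proposal of largest length. That proposal has mean zero by symmetry. The right side of (A.6) is then at least

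$$(s/2-c-o(1))d=\tfrac12(1+\log s-o(1))d.$$

By (A.3), the left side is at most $d/2+CM'd$. Since $s>1$, we conclude that $M\ge1/C$. Applying (A.3) again,

$$\sigma g\cdot\mathbb E\zeta\le-\sigma^2M|g|\big(|g|-C\sigma\sqrt d\big).$$

This proves (A.5) if $|g|\ge\sqrt d$. If $|g|<\sqrt d$, then $|x|\le(1+\kappa)\sqrt d$, and (A.5) follows from (A.4).

**Step 5: proof of (ii).** We have $|g|\ge|x|-\kappa\sqrt d$, and $\Phi$ is bounded below. Summing (A.5) shows that the Cesàro averages of the laws of the chain started at zero have first moments at most $C\sqrt d$ in the long run. The kernel is Feller, so a weak limit point $\nu$ is invariant and satisfies $\int|x|\,d\nu\le C\sqrt d$. It is unique because every $P(x,\cdot)$ has a component with an everywhere positive density.

The diffusion (3.1) has invariant law $\mu_T$. Two solutions driven by the same Brownian motion contract by the factor $e^{-(s-1)t}$. Started from $\nu$, its law at time $t$ is therefore within $Ce^{-(s-1)t}\sqrt d$ of $\mu_T$ in $W_1$. Apply (i) to the stationary chain, let $d\to\infty$, and then let $t\to\infty$. ∎

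### A.3 Proof of Proposition 3.2

We suppress $x$ in the kernels and in $\mathcal I$. Let $\Lambda(t)=\log\int e^{t\ell}dQ$. It is finite in a neighborhood of $[0,1]$, and $dK_t=e^{t\ell-\Lambda(t)}dQ$. Since $\ell$ is a quadratic observable, on $[0,1]$ we have

$$\Lambda'(t)=\int\ell\,dK_t,\qquad \Lambda''(t)=\operatorname{Var}_{K_t}\ell\le Cd,\qquad \mathcal I(t)=t\Lambda'(t)-\Lambda(t).$$

**Step 1: the total weight.** Put $W=\sum_{j=0}^pe^{\ell(Y_j)}$. The Gaussian Poincaré inequality and (A.1) give

$$\operatorname{Var}\log W\le\sigma^2\,\mathbb E\sum_{j\ge1}\alpha_j^2|\nabla\ell(Y_j)|^2\le Cd.$$

Let $m$ be the smallest median of $\log W$. Put $r=d^{3/4}$ and $E=\{\log W<m-r\}$. Then $\mathbb P(E)=O(d^{-1/2})$.

In fact $\mathbb P(E)=o(a)$. If $\ell(x)\ge m-r$, then $E$ is empty. Otherwise $a\ge\frac12(1-e^{-r})$.

**Step 2: the choice of $\theta$.** Let $\theta$ be the smallest maximizer of $tm-\Lambda(t)$ on $[0,1]$, and let $\Gamma$ be the maximum. Then

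$$\Lambda'(\theta)\le m\ \text{ if }\theta>0,\qquad \Lambda'(\theta)\ge m\ \text{ if }\theta<1. \tag{A.7}$$

In particular $\Gamma\ge\mathcal I(\theta)$, with equality if $\theta<1$.

Set $\chi=1\wedge e^{\ell-m}$. We have

$$\chi\,dQ=e^{-\Gamma}\exp\big(-\theta(\ell-m)_+-(1-\theta)(m-\ell)_+\big)\,dK_\theta.$$

By (A.7), the exponent in parentheses lies between $-|\ell-\Lambda'(\theta)|$ and $0$. Using Jensen's inequality for the lower bound, we obtain

$$\chi\,Q\le e^{-\Gamma}K_\theta,\qquad \int\chi\,dQ\ge e^{-\Gamma-C\sqrt d}. \tag{A.8}$$

**Step 3: proof of (i) and (ii).** The variable $W-e^{\ell(Y_1)}$ is independent of $Y_1$, and it is at most $e^m$ with probability at least $1/2$. Hence

$$a=p\,\mathbb E\alpha_1\ge\frac p4\int\chi\,dQ\ge\frac p4e^{-\Gamma-C\sqrt d}.$$

On $E^c$ we have $\alpha_j\le e^r\chi(Y_j)$. So

$$\mathbb P(Y\in\cdot\,,\ J\ne0,\ E^c)\le p\,e^{r-\Gamma}K_\theta(\cdot).$$

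The left side has total mass $a(1-o(1))$. The last two displays therefore give $\log N=\Gamma+O(r)$, which proves (ii).

They also show that the law of $Y$ given $\{J\ne0\}\cap E^c$ has density at most $e^{Cr}$ with respect to $K_\theta$. By (2.2), this law is within $O(d^{3/8})$ of $K_\theta$ in $W_2$. It is within $o(1)$ of $k$ in total variation. This proves (i).

**Step 4: proof of (iii).** For $t$ between $\theta$ and $\theta_*$ we have $|\theta-t|\le t$, because $\theta_*\ge1/2$. Since $\mathcal I'(t)=t\Lambda''(t)$,

$$\mathrm{KL}(K_{\theta_*}\|K_\theta)=\int_{\theta_*}^\theta(\theta-t)\Lambda''(t)\,dt\le|\mathcal I(\theta)-\mathcal I(\theta_*)|. \tag{A.9}$$

Splitting into subsequences, we may assume that $\theta<\theta_*$ for all $d$, or that $\theta\ge\theta_*$ for all $d$.

In the first case, (ii) gives $\mathcal I(\theta)\ge\log p-o(d)\ge\mathcal I(\theta_*)-o(d)$. As $\mathcal I$ is nondecreasing, (A.9) yields $K_\theta\approx K_{\theta_*}$. Hence $\Lambda'(\theta)=\Lambda'(\theta_*)+o(d)$. Also $\theta>0$ for large $d$, since $\mathcal I(0)=0$ and $\log p\ge\varepsilon d$. In the second case, $\Lambda'(\theta)\ge\Lambda'(\theta_*)$ by convexity.

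In both cases, (A.7) gives $m\ge\ell(x)+\varepsilon d-o(d)$. Thus $\alpha_0\to0$ uniformly on $E^c$, and $a\to1$.

It remains to identify the kernel when $\theta>\theta_*$. Then $\theta_*<1$, and

$$\mathcal I(\theta_*)\le\mathcal I(\theta)\le\log p+o(d)=\mathcal I(\theta_*)+o(d).$$

So (A.9) again gives $K_\theta\approx K_{\theta_*}$. Together with (i), this proves (iii). ∎

### A.4 Proof of Proposition 3.3

Put $\omega=\sigma^2/(1-\theta)$. Unlabeled norms are in $L^2(\mu)$.

**Necessity.** Suppose $\mu K_\theta\approx\mu$. Both sequences have bounded fourth moments on the scale $\sqrt d$, so $W_2(\mu K_\theta,\mu)=o(\sqrt d)$. This excludes $\theta=0$, for which the second moment increases by $\sigma^2d$.

For a strongly convex $U$, let $K^U$ be the kernel $K_\theta$ with $U$ in place of $\Phi$, and let $\bar y_U(x)$ be the mean of $K^U(x)$. Define

$$\mathcal TU(x)=\theta U(x)-\log\int e^{-\theta U(y)-|y-x|^2/(2\omega)}dy.$$

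The kernel $K^U$ is reversible with respect to $e^{-\mathcal TU}$. Differentiating,

$$\nabla\mathcal TU=\theta\nabla U+\frac{x-\bar y_U(x)}\omega,\qquad \nabla^2\mathcal TU=\theta\nabla^2U+\frac I\omega-\frac{\operatorname{Cov}K^U(x)}{\omega^2}.$$

By (2.3), $\mathcal T$ maps Hessian bounds $[\lambda,\lambda']$ to $[\varphi(\lambda),\varphi(\lambda')]$, where

$$\varphi(\lambda)=\theta\lambda+\frac{\theta\lambda}{1+\omega\theta\lambda}.$$

For each fixed $n$, the potential $U_n=\mathcal T^n\Phi$ therefore defines a regular sequence.

The map $\varphi$ is increasing, and $\varphi(\lambda)/\lambda$ decreases strictly from $2\theta$ to $\theta<1$. Its iterates from any positive starting point thus converge to

$$\lambda_*=\frac{(2\theta-1)_+}{\theta\sigma^2}.$$

Consequently $\nabla U_n(x)-\lambda_*x$ is $\varepsilon_n$-Lipschitz, where $\varepsilon_n\to0$ and $\varepsilon_n$ does not depend on $d$.

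We claim that, for every fixed $n\ge1$,

$$\|\nabla U_n-\nabla\Phi\|=o(\sqrt d). \tag{A.10}$$

Let $\eta\propto e^{-U_1}$, which is invariant for $K_\theta$. By (2.5),

$$W_2(\mu,\eta)\le W_2(\mu,\mu K_\theta)+\frac{W_2(\mu,\eta)}{1+\theta\omega}.$$

Hence $\eta\approx\mu$, and Lemma 2.1(ii) gives (A.10) for $n=1$.

Suppose (A.10) holds for $n$, and put $w=\nabla U_n-\nabla\Phi$. The potential of $K^{U_n}(x)$ has Hessian at least $I/\omega$. So (2.2) gives

$$|\bar y_{U_n}(x)-\bar y_\Phi(x)|\le W_2\big(K^\Phi(x),K^{U_n}(x)\big)\le\omega\theta\,\|w\|_{L^2(K_\theta(x))}.$$

Integrating over $x\sim\mu$, and using that $w$ is $C$-Lipschitz, we get

$$\|\nabla U_{n+1}-\nabla U_1\|\le\theta\|w\|+\theta\|w\|_{L^2(\mu K_\theta)}\le2\|w\|+C\,W_2(\mu K_\theta,\mu)=o(\sqrt d).$$

This completes the induction.

The field $\nabla\Phi(x)-\lambda_*x$ has mean zero under $\mu$, so subtracting a constant vector cannot decrease its norm. Subtracting $\nabla U_n(0)$ gives

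$$\|\nabla\Phi-\lambda_*x\|\le\|\nabla\Phi-\nabla U_n\|+\varepsilon_n\sqrt d.$$

Let $d\to\infty$ and then $n\to\infty$. We obtain $\|\nabla\Phi-\lambda_*x\|=o(\sqrt d)$.

Since $\int x\cdot\nabla\Phi\,d\mu=d$, pairing with $x$ gives $\lambda_*=1/v$. The last inequality in (2.2) now gives $h=0$. Finally, $\sigma^2/v=2-1/\theta<1$.

**Sufficiency and the cost.** Assume the stated conditions. Let $\eta=N(0,vI)$, and let $K^\circ$ be the tempered kernel for the potential $|x|^2/(2v)$. Completing the square gives

$$K^\circ(x)=N\big(\rho x,\ v(1-\rho^2)I\big),\qquad \rho=1-\sigma^2/v.$$

In particular $\eta K^\circ=\eta$. Since $\eta\approx\mu$, (2.2) and Lemma 2.1(ii) yield

$$\int W_2^2\big(K^\circ(x),K_\theta(x)\big)\,\eta(dx)\le\omega^2\|\nabla\Phi-x/v\|^2_{L^2(\eta)}=o(d).$$

Both kernels are $1$-Lipschitz in $W_2$. Hence $W_2(K^\circ(X),K_\theta(X))=o_{\mathbb P}(\sqrt d)$ whenever $\mathrm{Law}(X)\approx\mu$. In particular $\mu K_\theta\approx\mu$.

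By (2.4) and Lemma 2.1, $\mathcal I(\theta;X)$ differs by $o_{\mathbb P}(d)$ from

$$\mathrm{KL}\big(K^\circ(X)\|Q(X)\big)=\frac d2\big(\rho-\log(1+\rho)\big)+\frac{1-\rho}{2v}|X|^2.$$

Since $|X|^2=vd+o_{\mathbb P}(d)$, the stated limit follows. ∎

### A.5 Proof of Theorem 3.4

**The case $\sigma=0$.** Let $\mathcal S_t$ be the semigroup of (3.1). It is non-expansive under synchronous coupling. Theorem 3.1(i) therefore gives $\int a\,d\nu\to1$ and $\nu P^{n_d}\approx\mu\mathcal S_1$. If $c=c_*$, then $s=2$ and $\mu\mathcal S_1=\mu$.

Conversely, suppose $\mu\mathcal S_1\approx\mu$. By the moment bounds, $W_2(\mu\mathcal S_1,\mu)=o(\sqrt d)$. This excludes $s=1$, for which the second moment increases by $d$. For $s>1$,

$$W_2(\mu,\mu_T)\le o(\sqrt d)+e^{-(s-1)}W_2(\mu,\mu_T),$$

so $\mu\approx\mu_T$. The means of $x\cdot\nabla\Phi$ under these laws are $d$ and $Td$. Lemma 2.1 forces $T=1$, that is, $c=c_*$.

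**The case $\sigma=\infty$.** Let $X\sim\nu$. By (2.7) and the volume bound for balls,

$$\mathbb P\big(J\ne0,\ |Y|\le2\sqrt d\mid X\big)\le p\,\big(4e/\sigma_d(X)^2\big)^{d/2},$$

which tends to zero in probability. If $\nu P\approx\mu$, then $|Y|\le2\sqrt d$ with probability tending to one. Hence $\int a\,d\nu\to0$, and (3.2) fails.

**The case $0<\sigma<\infty$: necessity.** Suppose (3.2) holds, with $\int a\,d\nu\ge a_0>0$ for large $d$. Choose $\varepsilon_d\to0$ such that $\mathbb P(|\sigma_d(X)-\sigma|\le\varepsilon_d)\to1$. The event

$$E=\big\{|X|\le2\sqrt d,\ \ |\sigma_d(X)-\sigma|\le\varepsilon_d,\ \ a(X)\ge a_0/2,\ \ J\ne0\big\}$$

has probability at least $a_0/2-o(1)$. On it, $\log N=cd+o(d)$.

Let $\theta(X)$ be given by Proposition 3.2. Pass to a subsequence along which its law given $E$ converges, and choose $\bar\theta$ in the support of the limit. For fixed $\varepsilon>0$, the event

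$$E_\varepsilon=E\cap\{|\theta(X)-\bar\theta|<\varepsilon\}$$

has probability bounded away from zero for large $d$. By Lemma 2.1(i), the laws of both $X$ and $Y$ given $E_\varepsilon$ are $\approx\mu$. By a diagonal argument, this remains true for some sequence $\varepsilon\to0$. We condition on these events from now on.

Given $X$, the law of $Y$ is $k(X,\cdot)$. By Proposition 3.2(i) and continuity in the parameters, it is uniformly $\approx K_{\bar\theta}(X,\cdot)$, where the latter has scale $\sigma$. With (2.5), this gives $\mu K_{\bar\theta}\approx\mu$.

Similarly, Proposition 3.2(ii) gives $\mathcal I(\bar\theta;X)\le cd+o(d)$, and $\mathcal I(\bar\theta;X)=cd+o(d)$ if $\bar\theta<1$. If $\bar\theta=1$, then (2.6) gives (I). If $\bar\theta<1$, then Proposition 3.3 gives (G).

**The case $0<\sigma<\infty$: sufficiency.** Take $\theta_*=1$ in case (I), and $\theta_*=1/(2-\sigma^2/v)$ in case (G). Then $c>0$ and $\nu K_{\theta_*}\approx\mu$. The cost condition in Proposition 3.2(iii) holds up to $o_{\mathbb P}(d)$, by (2.6) or Proposition 3.3 and continuity in the parameters.

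Let $Y'\sim K_{\theta_*}(X)$. Lemma 2.1 gives $\Phi(Y')-\Phi(X)=o_{\mathbb P}(d)$. On $\{|X|\le2\sqrt d\}$, the conditional variance of $\Phi(Y')$ is $O(d)$. Hence $\int\Phi\,dK_{\theta_*}(X)-\Phi(X)=o_{\mathbb P}(d)$. By (2.3), for some $\varepsilon>0$,

$$\int\ell\,dK_{\theta_*}(X)-\ell(X)=\int\frac{|y-X|^2}{2\sigma^2}K_{\theta_*}(X,dy)+o_{\mathbb P}(d)\ge2\varepsilon d-o_{\mathbb P}(d).$$

Proposition 3.2(iii) therefore applies uniformly on sets whose $\nu$-probability tends to one. It gives $\int a\,d\nu\to1$ and $\nu P\approx\nu K_{\theta_*}\approx\mu$. ∎

### A.6 Proof of Corollary 3.5

As $\sigma$ varies, (2.6) shows that the exponents allowed by (I) fill $[h+\frac12\log2,\infty)$. When $h=0$, those allowed by (G) fill $(c_*,\frac12)$. Since $c_*<\frac12\log2<\frac12$, this proves (iii).

If (i) failed, there would be a subsequence with $d^{-1}\log p\to c<c_*$ along which $v_d$ and $h_d$ converge and $\sigma_d$ converges in $[0,\infty]$. Invariance gives (3.2), which contradicts Theorem 3.4.

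Part (ii) is Theorem 3.1 with $s=2$. ∎

### A.7 Proof of Theorem 4.1

Passing to subsequences, we may assume that $v_d$ and $h_d$ converge. Fix $c'\in(c,c_*)$.

**Step 1: accepted moves at large scales leave $A$.** We claim that, for each fixed $\bar\sigma>0$,

$$\varepsilon_d:=\sup\big\{k(x,A):\ x\in A,\ \sigma\ge\bar\sigma,\ N\le e^{c'd}\big\}\to0. \tag{A.11}$$

Otherwise, choose a sequence of parameters for which $k(x,A)$ is bounded below. By (2.7), $k(x,A)\le N(C/\sigma^2)^{d/2}$, so $\sigma$ is bounded. Proposition 3.2 gives $k(x,\cdot)\approx K_\theta(x,\cdot)$ with $\mathcal I(\theta;x)\le c'd+o(d)$.

Since $k(x,A)$ is bounded below, Lemma 2.1(i) implies

$$\int|y|^2K_\theta(x,dy)=|x|^2+o(d),\qquad \int y\cdot\nabla\Phi(y)\,K_\theta(x,dy)=d+o(d).$$

Put $u=(\sigma^2d)^{-1}\int|y-x|^2K_\theta(x,dy)$. Identity (4.1) gives $(1-\theta)(u-2)\to0$. Along a further subsequence, either $\theta\to1$ or $u\to2$.

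If $\theta\to1$, continuity in the parameters and (2.6) give $\mathcal I\ge\frac d2\log2-o(d)$.

If $u\to2$, we use that a Gaussian maximizes entropy for a given second moment. Then (2.4) gives

$$\mathcal I\ge\tfrac d2(u-1-\log u)=c_*d-o(d).$$

Both conclusions contradict $c'<c_*$, which proves (A.11).

Now let $\bar\sigma=\bar\sigma_d\to0$ so slowly that (A.11) still holds. Call a step *small* if its scale is at most $\bar\sigma$, and *large* otherwise. Distinguishing whether $N\le e^{c'd}$, we see that every large step from $x\in A$ satisfies

$$\mathbb P(J\ne0,\ Y\in A)\le\varepsilon_d\,a(x)+p\,e^{-c'd}. \tag{A.12}$$

Let $\tau'$ be the first time at which the run ends, the chain is outside $A$, or a large move has just been accepted. At most one large move is accepted by time $\tau'$. So the expected sum of the acceptance probabilities of the large steps before $\tau'$ is at most one.

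Summing (A.12), the probability that a large accepted move lands in $A$ by time $\tau'$ is at most $\varepsilon_d+e^{(c-c')d}=o(1)$. Outside this event, $X_n$ agrees for all $n<\tau$ with

$$\tilde X_n=X_0+\sum_{j<n}(X_{j+1}-X_j)\,\mathbf 1_{\{j<\tau',\ \sigma_j\le\bar\sigma\}}.$$

**Step 2: small steps drift outward.** The estimates (A.4) hold uniformly over $x\in A$, $\sigma\le\bar\sigma$ and $p\le e^{cd}$, with $s$ computed from $d^{-1}\log p$. These values of $s$ are bounded above by a constant less than $2$. Hence, for some $c_0>0$ and all large $d$,

$$\mathbb E|Y|^2-|x|^2=2\sigma x\cdot\mathbb E\zeta+\sigma^2\mathbb E|\zeta|^2=\sigma^2d\,(2-s+o(1))\ge c_0\sigma^2d.$$

Define

$$V=\sum_{j<\tau'}\sigma_j^2\mathbf 1_{\{\sigma_j\le\bar\sigma\}},\qquad \Delta_j=|\tilde X_{j+1}|^2-|\tilde X_j|^2.$$

For each $d$, the variable $V$ is bounded because the budget is finite. Since $\tilde X_n\in A$ for $n<\tau'$,

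$$\sum_j\Delta_j\le2\delta_dd+\max_j|\Delta_j|.$$

By (A.1), a small step has $\mathbb E[\Delta_j^4\mid\text{past}]\le C\sigma_j^4d^4$. Therefore

$$\mathbb E\max_j|\Delta_j|\le\Big(\mathbb E\sum_j\Delta_j^4\Big)^{1/4}\le Cd\,(\bar\sigma^2\,\mathbb EV)^{1/4}.$$

Combining these bounds gives

$$c_0\,\mathbb EV\le2\delta_d+C\bar\sigma^{1/2}(\mathbb EV)^{1/4},$$

and hence $\mathbb EV\to0$.

**Step 3: the distance traveled.** By (A.4), a small increment has conditional mean $O(\sigma_j^2\sqrt d)$ and conditional second moment $O(\sigma_j^2d)$. Doob's inequality yields

$$\mathbb E\max_n|\tilde X_n-X_0|\le C\sqrt d\,\big(\mathbb EV+\sqrt{\mathbb EV}\big)=o(\sqrt d).$$

Together with Step 1, this proves the theorem. ∎
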